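\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PA}{\mathcal{PA}_t}
\newcommand{\cPA}{c\mathcal{PA}_t}
\newcommand{\CYC}{\mathcal{CYC}_t}
\newcommand{\RR}{\mathbb{R}}

\title{How many slopes does the algebra of directed lines need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isli's ternary relation algebra $\PA$ describes the relative position of directed lines in the plane. In its coarse subalgebra, which retains 88 of the 112 atoms, a consistent atomic network can be solved by first fixing the orientations and then translating the lines. Any $n$ slopes then suffice for all consistent networks on $n$ lines. We determine how far this extends to the full algebra: the smallest set of slopes that suffices for all consistent $\PA$ networks on $n$ lines has size $n^{(3+o(1))n}$. The lower bound allows arbitrary real slopes, and already holds for networks with no parallel lines and no triple points. Up to a factor $n^{o(n)}$, one can therefore do no better than to reserve new slopes for every atomic network, counted up to renaming. By duality, the smallest planar point set containing every order type of $n$ points in general position also has size $n^{(3+o(1))n}$.

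\medskip\noindent
\emph{Keywords:} Qualitative spatial reasoning, Constraint satisfaction, Line arrangements, Order types, Universal sets, Lower bounds.
\end{abstract}

\section{Introduction}

A qualitative spatial calculus makes finitely many distinctions between configurations, in the hope that reasoning can then do without numerical values. The hope is met when a solution to any consistent description can be assembled from a small supply of values chosen in advance. For the point algebra of time, any $n$ instants will do for all descriptions with $n$ variables.

Isli \cite{Isli} introduced a calculus, $\PA$, for directed lines ($d$-lines) of the plane. A $d$-line can rotate and translate, and each atom of $\PA$ has a component for each motion. On three lines, the components are independent: one may choose any orientations satisfying the rotational component, and still satisfy the translational one. Isli's main theorem extends this independence to any number of lines, for a subalgebra $\cPA$ that retains most of the atoms. Its proof is an assembly plan in the sense of Kramer \cite{Kramer}:
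\begin{enumerate}
\item orient the lines, looking only at the rotational constraints; and
\item translate the lines until the remaining constraints hold.
\end{enumerate}
In particular, any $n$ slopes will do for all consistent $\cPA$ networks with $n$ variables.

It is natural to try the same plan on the whole of $\PA$. The second step remains easy, because the translational constraints are linear once the orientations are fixed. In the first step an arbitrary choice may now fail, but one could keep a well-chosen supply of slopes and try several choices from it. We determine how large the supply must be.
\begin{enumerate}
\item The smallest set of slopes that suffices for all consistent $\PA$ networks with $n$ variables has size $n^{(3+o(1))n}$. This remains true for networks describing lines in general position (Theorem~\ref{thm:slopes}).
\item More strongly, there are $n^{(3-o(1))n}$ such networks, all with the same rotational constraints, of which no set of $M$ slopes can solve more than $Mn^{o(n)}$ (Theorem~\ref{thm:family}).
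\item Adding to $\cPA$ any one of the sixteen atoms that describe a triangle already raises the number of slopes from $n$ to at least $n^{(3/2-o(1))n}$ (Corollary~\ref{cor:atom}).
\item The smallest planar point set containing all order types of $n$ points in general position has size $n^{(3+o(1))n}$ (Corollary~\ref{cor:points}).
\end{enumerate}
The upper bounds come from the known count of arrangements; the lower bounds are the contribution. They are unconditional. They concern values fixed in advance, and are not bounds on the running time of general consistency algorithms.

Sections~\ref{sec:csp} and~\ref{sec:alg} give the background. Section~\ref{sec:family} constructs the networks, and Section~\ref{sec:count} proves the two theorems. Section~\ref{sec:use} derives the corollaries, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes.

\subsection*{The idea: preventing networks from sharing slopes}

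There are two obstacles. The first is that the usual ruler constructions spend several lines on each arithmetic operation, and several times more in general position. This loses a constant factor in the exponent. We perform only $o(n)$ operations in that way. All other lines form chains in which each single line records almost $3\log n$ bits, and the last line of a chain determines all the bits.

The second obstacle is that a network constrains slopes only up to projective transformations. A set of $M$ slopes can have about $M^4$ cross-ratios, so forcing $F$ different cross-ratios proves only $M\ge F^{1/4}$. We instead use the outputs of $L$ chains as the edge lengths of an additive cube, one length at each of $L$ widely separated scales. On a small enough cube, a projective transformation is almost a translation followed by a scaling. The scaling is common to all $L$ levels, so little is gained by choosing it. A girth argument, applied at each level, shows that little is gained from the translation either.

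\section{Constraint satisfaction problems and sets of slopes}\label{sec:csp}

We write $[m]=\{1,\dots,m\}$. Logarithms are to base 2, and distances are measured in the maximum norm.

A \emph{constraint satisfaction problem} (CSP), or network, of order $n$ has $n$ variables ranging over the $d$-lines, and constraints on triples of them. In a $\PA$-CSP, each constraint is a union of $\PA$ atoms, and likewise for $\cPA$. A CSP is \emph{consistent} if it has a solution. It is a \emph{scenario} if every triple is constrained by a single atom.

\begin{definition}
A set $A\subseteq\RR\cup\{\infty\}$ \emph{serves} a CSP if the CSP has a solution in which the slope of every line belongs to $A$. We denote by $\sigma(n)$ the least size of a set serving every consistent $\PA$-CSP of order $n$.
\end{definition}

A slope may be used by several lines, and in either direction. The offsets of the lines are unrestricted.

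\section{Isli's algebra of $d$-lines}\label{sec:alg}

\subsection{The atoms}

The $\PA$ atom of a triple $(\ell_1,\ell_2,\ell_3)$ is a pair $\langle t,r\rangle$.
\begin{enumerate}
\item The \emph{rotational} component $r$ is an atom of the algebra $\CYC$ of Isli and Cohn \cite{IC}. For each pair of the lines, it says whether the anticlockwise angle from one to the other is $0$, in $(0,\pi)$, equal to $\pi$, or in $(\pi,2\pi)$.
\item The \emph{translational} component $t$ says which of $\ell_2,\ell_3$ cut $\ell_1$. If both do, it gives the order of the two crossings along $\ell_1$, and is written $cc_<$, $cc_=$ or $cc_>$. Otherwise, it gives the order, with ties, of $\ell_1$ and the lines parallel to it, from the left of $\ell_1$ to its right.
\end{enumerate}
The \emph{rotational projection} of a scenario keeps only the components $r$.

Eight values of $r$ describe pairwise cutting lines. The subalgebra $\cPA$ merges $\langle cc_<,r\rangle$, $\langle cc_=,r\rangle$ and $\langle cc_>,r\rangle$ for each of these eight, and keeps the other 88 atoms. We call the sixteen merged atoms with $t\neq cc_=$ the \emph{triangle atoms}. A $\PA$ scenario is \emph{simple} if it is consistent and every triple of distinct variables has a triangle atom. We denote by $\sigma_s(n)$ the least size of a set serving every simple scenario of order $n$.

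The following is implicit in the proof of \cite[Theorem 2]{Isli}.

\begin{proposition}\label{prop:coarse}
Every set of $n$ slopes serves all consistent $\cPA$-CSPs of order $n$, and no smaller set does.
\end{proposition}

\begin{proof}
Take a solution, and let $\theta_1<\dots<\theta_q$ in $[0,\pi)$ be the inclinations of its parallel classes. Choose inclinations $\theta'_1<\dots<\theta'_q$ in $[0,\pi)$ from the given set. Rotate the $i$th class rigidly about the origin by $t(\theta'_i-\theta_i)$, as $t$ goes from 0 to 1. Distinct classes never become parallel. Hence no rotational component changes, and neither does the translational component of a triple containing a parallel pair. These are all that $\cPA$ records. For the last claim, $n$ pairwise cutting lines need $n$ slopes.
\end{proof}

\subsection{Lines as vectors}

A vector $p=(a,b,c)$ with $(a,c)\neq(0,0)$ represents the $d$-line whose left half-plane is $cy-ax+b>0$. This line has direction $(c,a)$ and slope $a/c$, and determines $p$ up to a positive factor. We identify the point $(a,b)$ with the vector $(a,b,1)$. It represents the line $y=ax-b$, directed from left to right, so slopes of lines are abscissae of points.

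Write $[p_1,p_2,p_3]$ for the determinant, and put $[p_i,p_j]=c_ia_j-a_ic_j$. Suppose that $\ell_2$ and $\ell_3$ cut $\ell_1$. The signed distance along $\ell_1$ from the first crossing to the second is
\begin{equation}\label{eq:dist}
\frac{[p_1,p_2,p_3]}{[p_1,p_2]\,[p_1,p_3]}.
\end{equation}
Indeed, after a rigid motion and a positive scaling we have $p_1=(0,0,1)$, and the crossings are at $x=b_2/a_2$ and $x=b_3/a_3$. It follows that the triangle atoms correspond bijectively to the sixteen choices of nonzero signs for
\begin{equation}\label{eq:signs}
[p_1,p_2],\qquad [p_2,p_3],\qquad [p_1,p_3],\qquad [p_1,p_2,p_3].
\end{equation}

We denote by $\mathcal O_n$ the rotational scenario saying that the angle from $\ell_i$ to $\ell_j$ lies in $(0,\pi)$ whenever $i<j$. Any $n$ points with increasing abscissae, no three collinear, define a simple scenario with rotational projection $\mathcal O_n$.

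\section{A family of scenarios}\label{sec:family}

We work with vectors, viewed as points of the projective plane, and return to lines at the end of the section.

\subsection{Constructions and their copies}\label{sec:constr}

The tools of this subsection are standard in proofs of Mn\"ev's universality theorem \cite{Mnev,Shor,Mat14}. We prove them in the form we need, which ignores accidental collinearities.

A \emph{copy} of a finite family of vectors $(p_i)$ is a family $(p_i')$ such that $[p'_i,p'_j,p'_l]$ has the sign of $[p_i,p_j,p_l]$ whenever the latter is nonzero.

\begin{definition}
A \emph{construction} is a finite sequence of nonzero vectors, each with its last nonzero coordinate positive, and each declared \emph{free} or \emph{derived}. It starts with the \emph{frame}, which consists of the free vectors
\[
X=(1,0,0),\quad Y=(0,1,0),\quad O=(0,0,1),\quad U=(1,1,1).
\]
Each derived vector $p$ has a rule $p=q_1q_2\cap q_3q_4$. Here the $q_i$ are earlier vectors, and the pairs $q_1,q_2$ and $q_3,q_4$ span two distinct planes containing $p$. A copy is \emph{exact} if $[p',q_1',q_2']=[p',q_3',q_4']=0$ for every rule.
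\end{definition}

In an exact copy, the two planes of a rule are still distinct planes, because independent vectors extend to a basis by means of the frame. Thus each $p'$ is the projective point prescribed by its rule.

By Cramer's rule, $U'$ is a positive combination of $X',Y',O'$. Hence a linear map of positive determinant, followed by positive scalings, brings the frame of a copy to $X,Y,O,U$. The third coordinate of $p$ is $[X,Y,p]$, so finite points of the construction then have positive third coordinate in the copy, and we scale it to 1. We call such a copy \emph{normalised}.

Constructions can do arithmetic. Represent a number $a$ by the point $\hat a=(a,a)$, so that $\hat0=O$ and $\hat1=U$. We pass between points and their coordinates by the rules
\[
(a,b)=\hat aY\cap\hat bX,\qquad
\hat a=(a,b)Y\cap OU,\qquad
\hat b=(a,b)X\cap OU.
\]
With $S_a=O(1,a)\cap XY$, we also have
\[
(b,\,ab+c)=S_a(0,c)\cap\hat bY,\qquad
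\bigl((b-c)/a,\,b\bigr)=S_a(0,c)\cap\hat bX\quad(a\ne0).
\]
So each arithmetic operation costs $O(1)$ derived vectors. These identities hold for all values of the arguments. A normalised exact copy therefore performs the same computation on its own free points, provided no divisor vanishes. In particular, a point computed from 0 and 1 is the same in every normalised exact copy.

\begin{lemma}[general position]\label{lem:gp}
Consider a construction with $f$ free and $g$ derived vectors, and let $n\ge f+4g$. There is a family $V$ of $n$ points, with distinct abscissae and no three collinear, with the following property. Among its members are $f$ that correspond to the free vectors, and in every copy of $V$ these $f$ vectors extend to an exact copy of the construction.
\end{lemma}

\begin{proof}
Let $p=q_1q_2\cap q_3q_4$ be the last derived vector; no other rule mentions it. The linear forms $[\,\cdot\,,q_1,q_2]$ and $[\,\cdot\,,q_3,q_4]$ are independent and vanish at $p$. Replace $p$ by four free vectors $p_{\pm\pm}$ on which these forms take the four pairs of nonzero signs. Choose them so close to $p$ that $[p_{\pm\pm},q,r]$ has the sign of $[p,q,r]$ for all vectors $q,r$ of the construction with $[p,q,r]\ne0$.

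Take an exact copy of the new sequence. The forms $[\,\cdot\,,q'_1,q'_2]$ and $[\,\cdot\,,q'_3,q'_4]$ map the vectors $p'_{\pm\pm}$ into the four open quadrants. Hence both vanish at some convex combination $p'$ of these vectors. By linearity, $p'$ satisfies every sign condition on $p$. This gives an exact copy of the old sequence, with all its other vectors unchanged.

Repeat until no derived vector remains. The form $(a,b,c)\mapsto c+\eta b+\eta^2a$ is positive on the original vectors for small $\eta>0$, and we choose the replacements close enough to keep it positive. (The replacements need not obey the convention on the last nonzero coordinate.) A linear map of positive determinant turns this form into the third coordinate, and positive scalings then turn the vectors into points. Add further points to reach $n$, and perturb them all into general position without changing any nonzero sign.
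\end{proof}

\subsection{The chain component}\label{sec:chain}

A free vector costs only one point in Lemma~\ref{lem:gp}, so we store the information in free vectors.

Let $R(x,y)=(-y,x)$ and $P(u,v)=(-1+u,-1+v)$. Given reals $\alpha,\beta,\gamma$, the \emph{guide} is the line through $(1-\alpha,0)$ and $(1+\beta,1)$, and the \emph{pivot} is the point $(0,-1+\gamma)$. A \emph{step} projects $P(u,v)$ through the pivot onto the guide. Write the image as $RP(u^+,v^+)=(1-v^+,-1+u^+)$. Then
\begin{align}
v^+&=2\alpha+\beta-(\alpha+\beta)u^+,\label{eq:guide}\\
u^+&=\gamma+s(1-v^+),\qquad\text{where } s=\frac{\gamma-v}{1-u}.\label{eq:pivot}
\end{align}
For $(u,v,\alpha,\beta,\gamma)\in[-\frac1{10},\frac1{10}]^5$ these equations have a unique solution, with
\begin{equation}\label{eq:solve}
u^+=\frac{\gamma+s(1-2\alpha-\beta)}{1-s(\alpha+\beta)}.
\end{equation}
The solution is smooth on this cube, and so has an absolute Lipschitz constant $\Lambda\ge1$.

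Fix an integer $m\ge2$ and put $\tau=1/(100m^2)$. A \emph{letter} is a triple $(i_1,i_2,i_3)\in[m]^3$. It selects the parameters
\[
\alpha=i_1m\tau^3,\qquad \beta=i_2\tau^3,\qquad \gamma=i_3\tau^2.
\]
Starting from $(u_0,v_0)=(0,0)$, a word of $T$ letters defines pairs $(u_t,v_t)$ by successive steps. Its \emph{chain} consists of the points $Z_t=R^tP(u_t,v_t)$ for $0\le t\le T$. The chain runs round the corners of a square, and its $t$th step uses a guide and a pivot rotated by $R^{t-1}$.

Appendix~\ref{app} checks that every step of every word satisfies
\begin{gather}
0\le u^+\le3m\tau^2,\qquad 0\le v^+\le0.03\,\tau^2,\qquad 0<s\le1.1\,m\tau^2,\label{eq:box}\\
|u^+-2i_3\tau^2|\le0.1\,\tau^2,\qquad |v^+-(2i_1m+i_2)\tau^3|\le0.1\,\tau^3.\label{eq:digits}
\end{gather}

\begin{lemma}[distinct outputs]\label{lem:chain}
The words of length $T$ ending in $(1,1,1)$ give $m^{3(T-1)}$ distinct values of $u_T$. These values are rationals in $[0,1]$ with denominators at most $H=(64\tau^{-9})^T$.
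\end{lemma}

\begin{proof}
We show by induction on $t$ that $(u_t,v_t)$ determines a word of length $t$. Suppose that two words give the same pair. By (\ref{eq:digits}) they have the same last letter, which settles the case $t=1$. For $t>1$, equation (\ref{eq:pivot}) shows that their last steps have the same $s$. Their preceding pairs $(u,v)$ and $(u^*,v^*)$ therefore satisfy
\[
v-v^*=s(u-u^*).
\]
By (\ref{eq:box}), $|v-v^*|\le3.3\,m^2\tau^4=0.033\,\tau^3$. By (\ref{eq:digits}), the preceding letters thus agree in $i_1$ and $i_2$, and have the same $\alpha$ and $\beta$. Now (\ref{eq:guide}) gives
\[
v-v^*=-(\alpha+\beta)(u-u^*).
\]
Since $s$ and $\alpha+\beta$ are positive, the preceding pairs coincide, which completes the induction. When the last letter is fixed, $u_T$ determines $v_T$ by (\ref{eq:guide}), and hence determines the word.

The pivot $p$ and the guide points $q_1,q_2$ have integer homogeneous coordinates of modulus at most $2\tau^{-3}$. A step maps a vector $Z$ to $(Z\times p)\times(q_1\times q_2)$, and so multiplies its norm by at most $8(2\tau^{-3})^3$. The bound on the denominators follows, as $Z_0=(-1,-1,1)$.
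\end{proof}

We hold the chain in place by doubling the guide points and the pivots. For $\varepsilon>0$, the \emph{table} consists of $Z_0$ and the $24m$ points
\[
R^i(1-\alpha\pm\varepsilon,\,0),\qquad
R^i(1+\beta\pm\varepsilon,\,1),\qquad
R^i(0,\,-1+\gamma\pm\varepsilon),
\]
where $0\le i\le3$ and each of $\alpha,\beta,\gamma$ ranges over its $m$ values.

\begin{lemma}[rigidity]\label{lem:rigid}
Suppose that $\Lambda^T\varepsilon\le1/20$. Consider a copy, consisting of points, of the table together with a chain. If it leaves the table fixed, then $|Z'_t-Z_t|\le\Lambda^t\varepsilon$ for all $t\le T$.
\end{lemma}

\begin{proof}
We use induction on $t$, rotating the picture by $R^{1-t}$. The point $Z_t$ lies strictly between the two translates of its guide by $(\pm\varepsilon,0)$. Each translate is spanned by table points, so $Z'_t$ also lies between them. Thus $Z'_t$ is on the guide with parameters $\alpha-\eta$ and $\beta+\eta$, for some $|\eta|<\varepsilon$.

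The line $Z_{t-1}Z_t$ strictly separates the table points $(0,-1+\gamma\pm\varepsilon)$. So does $Z'_{t-1}Z'_t$, which therefore contains a pivot with parameter $\gamma+\eta'$, where $|\eta'|<\varepsilon$.

Hence $Z'_t$ results from a step whose five arguments are within $\Lambda^{t-1}\varepsilon$ of the original ones. The original arguments lie in $[0,1/20]$, so the Lipschitz bound applies.
\end{proof}

\subsection{The cube component}

We first transform the outputs so that they satisfy no short additive relation, even approximately.

\begin{lemma}[no short relations]\label{lem:sums}
Let $k\ge1$, $H\ge1$ and $N\ge2k(2H)^{2k}$ be integers. If $x_1,\dots,x_r$, with $1\le r\le2k$, are distinct rationals in $[0,1]$ with denominators at most $H$, then for every choice of signs
\[
\Bigl|\sum_{i=1}^r\pm\frac{N}{N+x_i}\Bigr|\ge N^{-4k}.
\]
\end{lemma}

\begin{proof}
Write $x_i=a_i/b_i$ with $0\le a_i\le b_i\le H$. Then
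\[
\sum_i\frac{\pm1}{y+x_i}=\frac{G(y)}{\prod_i(b_iy+a_i)},
\qquad G(y)=\sum_i\pm b_i\prod_{j\ne i}(b_jy+a_j).
\]
The polynomial $G$ is nonzero, because the left side has a pole at $-x_1$. Its coefficients are integers of modulus at most $rH(2H)^{r-1}<N$. A nonzero integer root divides the lowest nonzero coefficient, so $|G(N)|\ge1$. Finally, $b_iN+a_i\le2HN\le N^2$.
\end{proof}

Fix $L\ge1$ and $0<\rho\le1/100$.

\begin{definition}
A set $A\subseteq\RR$ \emph{carries} a vector $d\in[\frac12,1]^L$ if there are a real $z\ne0$ and elements $a_I\in A$, for $I\subseteq[L]$, such that
\begin{equation}\label{eq:carry}
|a_{I\cup\{j\}}-a_I-z\rho^jd_j|\le|z|\rho^{j+1}
\qquad\text{for all }I\text{ and all }j\notin I.
\end{equation}
The \emph{markers} of $d$ are the $6\cdot2^L$ labelled points
\[
M(o,e,I)=o+\Bigl(\sum_{j\in I}\rho^{j+1}d_j\Bigr)e,
\]
where $o\in\{(0,0),(1,0),(0,1)\}$, $e\in\{(1,0),(0,1)\}$ and $I\subseteq[L]$.
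\end{definition}

The markers form six small cubes. The next lemma says that no projective change of coordinates can spoil the abscissae of all six.

\begin{lemma}[one cube survives]\label{lem:cube}
Let each point $M'(o,e,I)$ be within $\rho^{L+3}$ of $M(o,e,I)$. Let $\psi=f/g$, where $f$ and $g$ are linearly independent affine functions on $\RR^2$. If $A\subseteq\RR$ contains the value of $\psi$ at each of these points where $g\ne0$, then $A$ carries $d$.
\end{lemma}

\begin{proof}
Among the three points $o$, choose one maximising $|g(o)|$. The maximum is nonzero, so we may scale $f$ and $g$ to get $g(o)=1$. Then
\[
\psi(o+p)=\psi(o)+\frac{\nu(p)}{1+\mu(p)},
\]
where $\mu$ is a linear form with coefficients $|\mu_i|\le2$, and $\nu$ is a nonzero linear form. Choose $e$ so that $\lambda=\nu(e)$ is a coefficient of $\nu$ of largest modulus. For $|p|\le r\le1/100$ we have $|\mu(p)|\le4r$ and $|\nu(p)|\le2r|\lambda|$. Hence
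\[
|\partial_i\psi(o+p)-\nu_i|
\le|\lambda|\Bigl(\frac{4r}{1-4r}+\frac{4r}{(1-4r)^2}\Bigr)\le10r|\lambda|.
\]
In particular, both partial derivatives have modulus at most $2|\lambda|$.

All the points $M(o,e,I)$ and $M'(o,e,I)$ are within $r=3\rho^2$ of $o$. Put $a_I=\psi(M'(o,e,I))$ and $z=\lambda\rho$. Replacing $M'$ by $M$ changes $a_I$ by at most $4|\lambda|\rho^{L+3}$. By the mean value theorem, the left side of (\ref{eq:carry}) is at most
\[
30\rho^2|\lambda|\rho^{j+1}+8|\lambda|\rho^{L+3}\le38|z|\rho^{j+2}\le|z|\rho^{j+1}.\qedhere
\]
\end{proof}

\subsection{The final scenarios}\label{sec:final}

Let $n$ be large, and put
\[
L=\Bigl\lfloor\frac{\log n}2\Bigr\rfloor,\qquad
k=\lceil L^{1/3}\rceil,\qquad
m=\Bigl\lfloor\frac n{L^2}\Bigr\rfloor,\qquad
T=\Bigl\lfloor\frac nL-\frac n{L^2}\Bigr\rfloor.
\]
Take $H$ from Lemma~\ref{lem:chain}. Among the numbers $2^{2^i}$, let $N$ be the least that is at least $2k(2H)^{2k}$, and let $1/\varepsilon$ be the least that is at least $2^{n^2}$. Put $\rho=N^{-5k}$. Then
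\begin{equation}\label{eq:rho}
\log(1/\rho)=O(k^2T\log m)=O\bigl(n(\log n)^{2/3}\bigr).
\end{equation}
Consequently $2\Lambda^T\varepsilon\le\rho^{L+3}$ for large $n$. By repeated squaring, $N$, $\rho$ and $\varepsilon$ can be computed from 0 and 1 in $O(\log n)$ operations.

Let $D\subseteq[\frac12,1]$ consist of the numbers $N/(N+x)$, where $x$ ranges over the outputs in Lemma~\ref{lem:chain}. Its size is $Q=m^{3(T-1)}$. For each $d\in D^L$, form a construction consisting of the frame followed by:
\begin{enumerate}
\item derived vectors computing $N$, $\rho$, $\varepsilon$ and the table from 0 and 1;
\item for each $j\in[L]$, the points $Z_1,\dots,Z_T$ of the chain that corresponds to $d_j$, all declared free;
\item derived vectors computing, from the last points of these chains, the numbers $d_j$ and then the points $M\pm(\varepsilon,\varepsilon)$ for every marker $M$ of $d$; and
\item the markers themselves, declared free.
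\end{enumerate}
There are $4+LT+6\cdot2^L$ free vectors, and $O(m+L2^L)=O(n/L^2)$ derived ones. In the notation of Lemma~\ref{lem:gp},
\[
f+4g\le n-n/L+O(n/L^2)\le n.
\]
That lemma gives a family $V_d$ of $n$ points. Number them by increasing abscissa, and let $P_d$ be the scenario of the corresponding $d$-lines. It is simple, and its rotational projection is $\mathcal O_n$.

\begin{lemma}\label{lem:force}
If $A$ serves $P_d$, then $A\cap\RR$ carries $d$.
\end{lemma}

\begin{proof}
Take a solution with slopes in $A$. The atoms determine the signs (\ref{eq:signs}), so the vectors of the solution form a copy of $V_d$. By Lemma~\ref{lem:gp}, there is an exact copy of the construction whose free vectors all belong to the solution. Normalise this copy.

The table is then fixed. By Lemma~\ref{lem:rigid}, each output $u_T$ moves by at most $\Lambda^T\varepsilon$. The function $N/(N+x)$ is defined and 1-Lipschitz for $x\ge-1$, and $\sum_j\rho^{j+1}<1$. So the centre of each computed pair $M\pm(\varepsilon,\varepsilon)$ also moves by at most $\Lambda^T\varepsilon$.

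For points $p$ and $q$, the signs of $[p,q,X]$ and $[p,q,Y]$ compare their coordinates. Each free marker therefore stays inside the square whose opposite corners are its computed pair. Altogether it moves by at most $2\Lambda^T\varepsilon\le\rho^{L+3}$.

Let $\Phi$ be the inverse of the normalising linear map. A marker at $(x,y)$ in the normalised copy comes from the $d$-line $\Phi(x,y,1)$ of the solution. The slope of that line is the first coordinate of $\Phi(x,y,1)$ divided by the third. These coordinates are linearly independent affine functions of $(x,y)$, so Lemma~\ref{lem:cube} applies.
\end{proof}

\section{The number of slopes needed for $\PA$-CSPs}\label{sec:count}

\begin{theorem}\label{thm:family}
There is a function $E(n)=2^{O(n(\log n)^{2/3})}$ with the following property. For all sufficiently large $n$, there is a set $\mathcal F_n$ of simple scenarios of order $n$, all with rotational projection $\mathcal O_n$, such that:
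\begin{enumerate}
\item $|\mathcal F_n|\ge n^{3n}/E(n)$; and
\item every finite set $A$ of slopes serves at most $|A|\,E(n)$ members of $\mathcal F_n$.
\end{enumerate}
\end{theorem}

In view of Lemma~\ref{lem:force}, we need to bound the number of vectors that one set can carry. We use the standard fact that a graph with $v$ vertices and no cycle of length at most $2k$ has at most $v^{1+1/k}+v$ edges. (Otherwise it has a subgraph of minimum degree greater than $v^{1/k}+1$. There, more than $v$ non-backtracking walks of length $k$ leave any one vertex, and two of them have the same end.)

\begin{lemma}[packing]\label{lem:pack}
Let $k,L\ge1$ and $1/\rho\ge100$ be integers, and let $D\subseteq[\frac12,1]$ have size $Q$. Suppose that every signed sum of between $1$ and $2k$ distinct elements of $D$ has modulus greater than $6k\rho$. Then a finite set $A\subseteq\RR$ carries at most $K|A|$ vectors of $D^L$, where
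\[
K=60\,\rho^{-2}\bigl(6Q^{1/k}\bigr)^L.
\]
\end{lemma}

\begin{proof}
Replacing $a_I$ by $a_{[L]\setminus I}$ changes the sign of $z$ in (\ref{eq:carry}), so we may take $z>0$. Rounding $z$ up to an integer power of $1+\rho$, we obtain
\begin{equation}\label{eq:round}
|a_{I\cup\{j\}}-a_I-z\rho^jd_j|\le2z\rho^{j+1}.
\end{equation}
We first count the vectors $d$ for one such power $z$, and then sum over $z$.

\emph{Cells and sets.} Fix $z$, and put $h=z\rho^L$. A \emph{$j$-cell} is an interval $[iz\rho^j,(i+1)z\rho^j)$ with $i\in\mathbb Z$. Each $j$-cell is a union of $1/\rho$ cells of the next level. Let $c_j(S)$ be the number of $j$-cells meeting a set $S$.

Let $A_z$ consist of the elements of $A$ whose distance from some element of $A$ lies in $[h/4,2h]$. By (\ref{eq:round}) with $j=L$, every $a_I$ belongs to $A_z$.

We define a set $S(d_j,\dots,d_L)$ for each sequence of elements of $D$, by downward induction on $j$. The set for the empty sequence is $A_z$. For $w=(d_{j+1},\dots,d_L)$ and $\delta\in D$, put
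\[
S(\delta,w)=\{a\in S(w):\ |a'-a-z\rho^j\delta|\le2z\rho^{j+1}\text{ for some }a'\in S(w)\}.
\]
If (\ref{eq:round}) holds, downward induction gives $a_I\in S(d_j,\dots,d_L)$ for all $I\subseteq[j-1]$. In particular, $S(d)$ is nonempty.

\emph{One level.} We claim that, for every $j\in[L]$ and $w\in D^{L-j}$,
\begin{equation}\label{eq:level}
\sum_{\delta\in D}c_j\bigl(S(\delta,w)\bigr)\le6Q^{1/k}\,c_{j+1}\bigl(S(w)\bigr).
\end{equation}
For a $j$-cell $J$, let $J^+$ be the union of $J$ and the next two $j$-cells. Form a multigraph whose vertices are the $(j+1)$-cells in $J^+$ that meet $S(w)$. For each $\delta$ such that $S(\delta,w)$ meets $J$, choose one $a$ in the intersection and one corresponding $a'$. Both lie in $S(w)\cap J^+$. Join their cells by an edge labelled $\delta$.

The left ends of these two cells differ by $z\rho^j(\delta+\theta)$, where $|\theta|\le3\rho$. The labels are distinct, so a cycle of length at most $2k$ would give a signed sum of distinct elements of $D$ of modulus at most $6k\rho$. There is therefore no such cycle, and in particular no loop or double edge.

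If the graph has $v$ vertices, its number of edges is thus at most
\[
\min\{Q,\ v^{1+1/k}+v\}\le2Q^{1/k}v.
\]
Summed over $J$, the numbers of edges give the left side of (\ref{eq:level}). Each $(j+1)$-cell is a vertex of at most three of the graphs. This proves the claim.

\emph{All levels.} Apply (\ref{eq:level}) for $j=1,\dots,L$ in turn. The number of vectors $d$ satisfying (\ref{eq:round}) for this $z$ is at most
\begin{equation}\label{eq:onez}
\sum_{d\in D^L}c_1\bigl(S(d)\bigr)\le(6Q^{1/k})^L\,c_{L+1}(A_z)\le(6Q^{1/k})^L\rho^{-1}c_L(A_z).
\end{equation}

\emph{All values of $z$.} For each $L$-cell meeting $A_z$, choose an interval of length in $[h/4,2h]$ with both ends in $A$ and one end in the cell. No real number lies in more than five of the chosen intervals. Each interval is a union of gaps between consecutive elements of $A$, all of length at most $2h$. Letting $g$ run through the lengths of the gaps, with multiplicity, we get
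\[
c_L(A_z)\le20\sum_{g\le2h}\frac gh.
\]
As $z$ varies, $h$ runs through a geometric progression of ratio $1+\rho$. A fixed gap therefore contributes
\[
\sum_{h\ge g/2}\frac gh\le\frac{2(1+\rho)}\rho\le\frac3\rho.
\]
There are at most $|A|$ gaps, so $\sum_zc_L(A_z)\le60|A|/\rho$. Summing (\ref{eq:onez}) over $z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Use the parameters of Section~\ref{sec:final}, and let $\mathcal F_n=\{P_d:d\in D^L\}$. Since $N^{-4k}>6k\rho$, Lemma~\ref{lem:sums} shows that $D$ satisfies the hypothesis of Lemma~\ref{lem:pack}. By Lemmas~\ref{lem:force} and~\ref{lem:pack}, a finite set $A$ serves $P_d$ for at most $K|A|$ vectors $d$.

Each scenario in $\mathcal F_n$ is served by some set of $n$ slopes, and so equals $P_d$ for at most $nK$ vectors $d$. Hence $|\mathcal F_n|\ge Q^L/(nK)$. It remains to estimate these quantities. We have
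\[
\log Q^L=3(T-1)L\log m=3n\log n-O(n\log\log n),
\]
and, by (\ref{eq:rho}),
\[
\log K=2\log(1/\rho)+\frac{\log Q^L}k+O(L)=O\bigl(n(\log n)^{2/3}\bigr).
\]
Both assertions follow.
\end{proof}

\begin{theorem}\label{thm:slopes}
As $n\to\infty$,
\[
3n\log n-O\bigl(n(\log n)^{2/3}\bigr)\le\log\sigma_s(n)\le\log\sigma(n)\le3n\log n+O(n).
\]
In particular, $\sigma_s(n)$ and $\sigma(n)$ are both $n^{(3+o(1))n}$.
\end{theorem}

The upper bound follows the counting argument of Goodman and Pollack \cite{GP}. It rests on the following theorem \cite[Theorem 6.2.1]{Mat02}: for $s\ge v\ge2$, any $s$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(50\Delta s/v)^v$ sign patterns in $\{-,0,+\}^s$.

\begin{proof}
By Theorem~\ref{thm:family}, a set serving all of $\mathcal F_n$ has at least $n^{3n}/E(n)^2$ elements. This is the lower bound.

For the upper bound, consider $n$ distinct points $p_i=(a_i,b_i)$ and the signs of all the polynomials $a_i-a_j$, $b_i-b_j$ and $[p_i,p_j,p_l]$, with $i<j<l$. There are at most $n^3$ polynomials, of degree at most 2, and so at most $(50n^2)^{2n}$ patterns. A pattern determines the lexicographic order of the points, so renaming acts freely on the patterns. The number of orbits is thus at most
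\begin{equation}\label{eq:orbits}
(50n^2)^{2n}/n!=n^{3n}2^{O(n)}.
\end{equation}
Choose one point set for each orbit, and let $A$ consist of all their abscissae.

Given a solution of a CSP of order $n$, rotate it so that no line is vertical. Its distinct supports, with further lines added if necessary, correspond to $n$ distinct points. By (\ref{eq:dist}), all the atoms are determined by the sign pattern of these points, together with the support and the sense (rightwards or leftwards) of each variable. Substituting the chosen point set of that orbit gives a solution with slopes in $A$.
\end{proof}

\section{Uses of the lower bound}\label{sec:use}

\subsection{Rotating first and translating afterwards}

For a consistent $\cPA$ scenario, Isli's plan succeeds from every solution of the rotational projection. For $\PA$, call a list of solutions of $\mathcal O_n$ \emph{complete} if every consistent scenario with that projection can be solved by translating the lines of some entry.

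\begin{corollary}
The shortest complete list has length $n^{(3+o(1))n}$.
\end{corollary}

\begin{proof}
A complete list of length $M$ uses at most $nM$ slopes, and these serve $\mathcal F_n$. Theorem~\ref{thm:family} gives the lower bound. Conversely, every solution of $\mathcal O_n$ can be rotated so that its lines run rightwards with increasing slopes. The number of consistent scenarios with this projection is therefore at most (\ref{eq:orbits}), and one entry for each suffices.
\end{proof}

\subsection{Adding one atom to $\cPA$}

Superexponential growth appears as soon as one triangle atom is available.

\begin{corollary}\label{cor:atom}
Let $\vartheta$ be any triangle atom. Suppose that $A$ serves every consistent CSP of order $n$ whose constraints are $\cPA$ atoms or $\vartheta$. Then $|A|\ge n^{(3/2-o(1))n}$.
\end{corollary}

\begin{proof}
Reversing one of three lines changes the last sign in (\ref{eq:signs}) and two of the first three. The eight combinations of reversals thus act freely on the triangle atoms, and preserve the product of the first three signs. Exchanging the first two lines changes this product. Reversals and permutations therefore act transitively on the sixteen triangle atoms.

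Take a simple scenario of order $\lfloor n/2\rfloor$. Give each variable $x$ a twin $\bar x$, constrained to be the same line with the opposite direction. This is a $\cPA$ atom on $(x,\bar x,\bar x)$. By transitivity, each triangle constraint is equivalent to $\vartheta$ on a suitable ordering of its variables or their twins. So $A$ serves the scenario, and $|A|\ge\sigma_s(\lfloor n/2\rfloor)$.
\end{proof}

\subsection{Universal point sets for order types}

Two finite point sets have the same \emph{order type} if some bijection between them preserves the orientation of every triple. Call $W\subseteq\RR^2$ \emph{$n$-universal} if every set of $n$ points with no three collinear has the order type of a subset of $W$.

\begin{corollary}\label{cor:points}
The smallest $n$-universal set has $n^{(3+o(1))n}$ points. In fact, every $n$-universal set has at least $n^{(3-o(1))n}$ distinct abscissae.
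\end{corollary}

\begin{proof}
The union of the point sets chosen in the proof of Theorem~\ref{thm:slopes} gives the upper bound.

An $n$-universal set contains a copy of every $V_d$. The proof of Lemma~\ref{lem:force} uses only that the given vectors form a copy of $V_d$ with slopes in $A$. Hence the set $A$ of abscissae carries every $d\in D^L$. By Lemma~\ref{lem:pack}, $|A|\ge Q^L/K=n^{(3-o(1))n}$.
\end{proof}

The answer is the same if mirror images are identified, since reflection in the horizontal axis preserves abscissae.

\section{Related work}\label{sec:related}

\subsection{Hardness of reasoning about directions}

Deciding whether a pseudoline arrangement can be straightened is complete for the existential theory of the reals \cite{Mnev,Shor,Mat14}. Wolter and Lee \cite{WL} and Lee \cite{Lee} transferred hardness results of this kind to qualitative calculi of relative direction; see also the survey \cite{Dylla}. This work shows that exact reasoning about lines is computationally hard. It does not determine how many values a supply fixed in advance must contain.

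\subsection{Coordinates for order types}

There are $n^{4n}2^{\pm O(n)}$ labelled order types of $n$ points \cite{GP}. Comparing this number with the number of $n$-tuples shows only that an $n$-universal set has $\Omega(n^4)$ points. Indeed, Scheucher \cite{Sch}, improving on Caraballo et al.\ \cite{Car}, realised $n^{(4-o(1))n}$ labelled order types in a grid of polynomial size. By Corollary~\ref{cor:points}, containing all of them takes superexponentially many points.

Goodman, Pollack and Sturmfels \cite{GPS} showed that some order types need doubly exponential integer coordinates. This is the closest earlier lower bound. It concerns the magnitude of the coordinates, whereas ours concerns their number and allows them to be arbitrary reals. Constructions of their kind can force many different cross-ratios, and so give exponential bounds by the pigeonhole principle, subject to the two losses described in the introduction. We know of no earlier determination of the exponent, for slopes or for points.

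The arithmetic in Section~\ref{sec:constr} goes back to von Staudt. Repeated squaring and the replacement of a constructed point by surrounding points are taken from the literature on realisability \cite{GPS,Mnev,Shor,Mat14}. A small table of points, shared by all the remaining ones, is used in \cite{Car,Sch}. There the remaining points are placed separately; in our chains, all their information is gathered into the last point.

\subsection{Sets containing a translate of every pattern}

Lemma~\ref{lem:pack} is an approximate instance of the universal set problem of Alon, Bukh and Sudakov \cite{ABS}, which asks for a small set containing an image of each given pattern under a group. Drawing one edge for each required sum or difference, and exploiting the scarcity of short additive relations, is a known method for the basis problem of Erd\H os and Newman \cite{EN}; see \cite[Lemma 4.1]{ABS}. Inequality (\ref{eq:level}) is of this kind. What we add is its iteration over many scales, which makes an argument about translations effective against projective maps.

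\section{Conclusion and further work}\label{sec:concl}

The algebras $\cPA$ and $\PA$ share most of their atoms, but lie at opposite extremes with respect to Isli's assembly plan. For the first, the slopes of one scene in general position serve all consistent networks of the same order. For the second, the number of slopes needed equals the number of consistent scenarios up to renaming, to within a factor $n^{o(n)}$.

Two questions remain open.
\begin{enumerate}
\item Is $\sigma_s(n)\ge n^{3n}2^{-O(n)}$? Our error term comes mainly from having only $O(\log n)$ levels in the cube.
\item For oriented hyperplanes in $\RR^q$, with $q\ge3$ fixed, is the number of normal directions needed $n^{(q^2-1+o(1))n}$, as the count in \cite{GP} suggests? Lemma~\ref{lem:pack} does not depend on the dimension, but the chain would have to be redesigned.
\end{enumerate}

\appendix
\section{Checking the estimates for a step}\label{app}

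We prove (\ref{eq:box}) and (\ref{eq:digits}) by induction along the word. Assume $0\le u\le3m\tau^2$ and $0\le v\le0.03\,\tau^2$, as holds at the start. Since $m^2\tau=0.01$, every letter satisfies
\[
0<\alpha+\beta<2\alpha+\beta\le3m^2\tau^3=0.03\,\tau^2,
\qquad \tau^2\le\gamma\le m\tau^2.
\]
\begin{enumerate}
\item We have $0<\gamma-v\le m\tau^2$ and $1-u\ge0.99$. Hence $0<s\le1.1\,m\tau^2$.
\item The denominator of (\ref{eq:solve}) is at least $0.9$, and its numerator lies in $(0,\,2.1\,m\tau^2]$. Hence $0<u^+\le3m\tau^2$.
\item By (\ref{eq:guide}),
\[
0\le(2\alpha+\beta)-v^+=(\alpha+\beta)u^+\le0.09\,m\tau^4\le0.1\,\tau^3.
\]
As $2\alpha+\beta=(2i_1m+i_2)\tau^3$, this gives all the bounds on $v^+$.
\item By (\ref{eq:pivot}), $s=\gamma-v+su$, and so $u^+-2\gamma=-v+su-sv^+$. Each of the three terms has modulus at most $0.03\,\tau^2$; for the middle one, $su\le0.033\,\tau^3$. Hence $|u^+-2i_3\tau^2|\le0.1\,\tau^2$.
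\end{enumerate}

\end{document}
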